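# Small Eigenvalues of Box-Counting Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tao et al. introduced three similarity measures for generalized multiple-instance learning, each defined by counting boxes and evaluated by random sampling. Only the normalized measure $k_{\wedge/\vee}$ consistently gave them positive semidefinite approximate Gram matrices. We ask whether this measure is inherently further from singular than the other two, and show that it is. If $m$ bags have pairwise similarity at most $1-\sigma$, then every eigenvalue of their $k_{\wedge/\vee}$ Gram matrix is at least $(\sigma/4)^{\log_2 m}$, regardless of the dimension, the grid, and the bag sizes. Almost all eigenvalues satisfy a bound with half this exponent, and we give examples showing that neither exponent can be lowered. These results hold for the Jaccard (Tanimoto) kernel on arbitrary finite sets. We then give an algorithm that approximates the Gram matrix spectrally in time $\sigma^{-\log_2 m}$ times a polynomial, and show that an exponent of $o(\log m)$ would refute the exponential time hypothesis. For the unnormalized kernels $k_\wedge$ and $k_{\min}$, the same task has no polynomial-time algorithm even when $\sigma=1/3$, unless NP = RP.

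**Index Terms**

kernels, generalized multiple-instance learning, Jaccard similarity, Gram matrices, eigenvalue bounds, randomized approximation schemes

## I. Introduction

Tao et al. [1] brought support vector machines (SVMs) to generalized multiple-instance learning by representing a bag of points by the axis-parallel boxes that it meets. Their kernel $k_\wedge$ counts the boxes that meet both of two bags. The kernel $k_{\min}$ also takes account of how many points lie in each box, and $k_{\wedge/\vee}$ divides $k_\wedge$ by the number of boxes that meet either bag. Since the counts are #P-hard to compute, they estimated each entry of the Gram matrix with a fully polynomial randomized approximation scheme (FPRAS).

Entrywise estimates can create negative eigenvalues, and Tao et al. measured how many. For $k_\wedge$ and $k_{\min}$, negative eigenvalues appeared at every accuracy they tried. For $k_{\wedge/\vee}$, which they had not proved to be a kernel, they disappeared on each data set once the accuracy was high enough.

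In fact $k_{\wedge/\vee}$ is a kernel, because it is the Jaccard similarity of two sets of boxes [2]. But the other two measures are kernels as well. A Gram matrix survives perturbation only if its eigenvalues stay away from zero. This suggests the following question: *if no two bags are nearly identical, how close to singular can each of the three Gram matrices be?* The answer governs more than the signs of eigenvalues. A hard-margin SVM, as used in [1], minimizes a quadratic form in the Gram matrix, and small errors in the entries can swamp the value of that form.

Call $m$ bags *$\sigma$-separated* if $k_{\wedge/\vee}\le 1-\sigma$ on every pair. We show that the smallest eigenvalue of their $k_{\wedge/\vee}$ Gram matrix is at least $(\sigma/4)^{\log_2 m}$, and that for small $\sigma$ the worst case is $\sigma^{\Theta(\log m)}$. The usual diagonal dominance argument gives only $m^{-O(1/\sigma)}$, so the exponent of $m$ improves from $1/\sigma$ to $\log(1/\sigma)$. No bound in terms of $m$ and $\sigma$ alone holds for $k_\wedge$ or $k_{\min}$, even after scaling the diagonal to one.

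We also locate the bulk of the spectrum, which gives a sharp threshold for the statistic reported in [1]. Suppose that each entry has relative error at most $\sigma^{\beta\log_2 m}$. As $m\to\infty$ and $\sigma\to0$, the worst-case fraction of negative eigenvalues tends to 0 if $\beta>1/2$ and to 1 if $\beta<1/2$.

Finally, we show that normalization changes the complexity of the quadratic forms. For fixed $\sigma$, all quadratic forms of a $k_{\wedge/\vee}$ Gram matrix can be approximated at once in polynomial time. For $k_\wedge$ and $k_{\min}$, approximating a single one is intractable.

Section II fixes notation and Section III reviews earlier work. Section IV proves the eigenvalue bounds and gives the matching examples. Section V gives a hardness result and an approximation scheme for the quadratic forms of $k_{\wedge/\vee}$. Section VI treats the other two kernels, and Section VII states what remains open.

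## II. Notation and Definitions

A *bag* is a nonempty multiset of at most $n$ points of $\{0,\ldots,s\}^d$, where $s$ is written in binary. A *box* is a product of $d$ nonempty intervals of $\{0,\ldots,s\}$. Let $B(P)$ be the set of boxes that meet the bag $P$, and let $P_b$ be the part of $P$ inside the box $b$. The three measures of [1] are

$$k_\wedge(P,Q)=|B(P)\cap B(Q)|,\qquad k_{\wedge/\vee}(P,Q)=\frac{|B(P)\cap B(Q)|}{|B(P)\cup B(Q)|},\qquad k_{\min}(P,Q)=\sum_b\min(|P_b|,|Q_b|).$$

Throughout, $P_1,\ldots,P_m$ are bags, $m\ge2$, and $J$ is their Gram matrix under $k_{\wedge/\vee}$. We write $\lg$ for $\log_2$, $H$ for the binary entropy function, and $\mathrm{dist}$ for Hamming distance. The notation $X\succeq Y$ means that $X-Y$ is positive semidefinite (PSD).

*Definition 1:* For $0<\sigma\le1$, the bags are *$\sigma$-separated* if $J_{ij}\le1-\sigma$ for all $i\ne j$.

*Definition 2:* A symmetric matrix $\hat J$ is an *entrywise $\epsilon$-approximation* of $J$ if $|\hat J_{ij}-J_{ij}|\le\epsilon J_{ij}$ for all $i,j$. It is a *spectral $\epsilon$-approximation* if $(1-\epsilon)J\preceq\hat J\preceq(1+\epsilon)J$.

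*Definition 3:* For a kernel $k$, the problem Norm$(k)$ takes bags $P_1,\ldots,P_m$ and integers $c_1,\ldots,c_m$, and asks for $\sum_{i,j}c_ic_j\,k(P_i,P_j)$. This is the squared norm of the weight vector with coefficients $c_i$.

In upper bounds on running time we charge one step for each arithmetic operation or random draw. This hides only a polynomial factor.

## III. Jaccard Matrices

Gower [2] proved that Jaccard matrices are PSD. This also follows from Broder's min-wise hashing [3], which we use in Section V. Bouchard et al. [4] proved that the matrix is nonsingular when the sets are distinct and nonempty, and Zhang [5] recently gave another proof by Möbius inversion. Tripp et al. [6] constructed random features with error $\epsilon\|J\|$ in operator norm, a guarantee that does not control the small eigenvalues. Eigenvalue bounds in terms of separation are classical for radial kernels [7], but they depend on the dimension. Our sets live in a universe of exponential size.

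The best dimension-free bound that we can extract from this work comes from a power series [6]. Let $\Gamma$ be the PSD matrix with entries $2J_{ij}/(1+J_{ij})$. Then $J=\sum_{r\ge1}2^{-r}\Gamma^{\circ r}$, where the powers are entrywise. The off-diagonal entries of $\Gamma$ are at most $1-\sigma/2$, so $\Gamma^{\circ r}\succeq I/2$ for $r=\lceil(2/\sigma)\ln 2m\rceil$. Hence $\lambda_{\min}(J)\ge m^{-O(1/\sigma)}$.

Our proofs are closer in spirit to work on population recovery [8]–[12], which bounds how much noise can shrink a sparse function on the Boolean cube. Lemma 2 is a quadratic inequality of the kind that Lovett and Zhang [10] call reverse Bonami–Beckner. The exponents in those papers grow either with $m$ or polynomially in the inverse of the signal strength, so they do not give our bounds. The triangular system in Lemma 4 follows the partial identification idea of Wigderson and Yehudayoff [8]. Its counting step is a weighted form of the recurrence behind the edge-isoperimetric inequality for the cube [13].

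On the computational side, Bringmann and Friedrich [14] showed that the difference between the volumes of two unions of boxes is hard to approximate. Our result for $k_\wedge$ rests on the same phenomenon. For two bags, the squared $k_{\min}$ distance is an $\ell_1$ distance between mixtures of product measures, the type of quantity for which Bhattacharyya et al. [15] give an FPRAS. Our result for $k_{\min}$ therefore uses cancellation among many bags.

## IV. The Spectrum of $k_{\wedge/\vee}$

In Sections IV-A to IV-C the bags are $\sigma$-separated. Put $A_i=B(P_i)$, $a_i=|A_i|$, $\mu=\sigma/2$, and $\rho=1-\mu$. The arguments there apply to arbitrary finite sets $A_i$.

### A. A Representation of $J$

Give each box an independent Poisson clock of rate $1/\sigma$. Let $x_i(t)$ be the binary string with one bit for each ring up to time $t$, where the bit is 1 if the box that rang belongs to $A_i$. Define the matrices

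$$K(t)_{ij}=\rho^{\mathrm{dist}(x_i(t),x_j(t))},\qquad D_{b,t}=\mathrm{diag}\big(\mathbf 1[b\in A_i]\,e^{-ta_i/2}\big),$$

$$M=\sum_b\int_0^\infty D_{b,t}\,K(t)\,D_{b,t}\,dt. \tag{1}$$

Each $K(t)$ is an entrywise product of PSD matrices, one for each ring, and so is PSD. Let $T_i$ be the first time at which $x_i(t)$ differs from all the other strings, and let $\tau_i=a_iT_i$.

*Lemma 1:* $\mathrm E[M]=J$. Moreover, for every $i$,

$$\mathrm E[e^{-\tau_i}]\ge\frac1m,\qquad \mathrm E[\tau_i]\le\ln 2m,\qquad \Pr[\tau_i>2\ln m]\le\frac1m .$$

*Proof:* The distance between $x_i(t)$ and $x_j(t)$ is Poisson with mean $t|A_i\triangle A_j|/\sigma$, so $\mathrm E[K(t)_{ij}]=e^{-t|A_i\triangle A_j|/2}$. Since $a_i+a_j+|A_i\triangle A_j|=2|A_i\cup A_j|$, we get

$$\mathrm E[M_{ij}]=|A_i\cap A_j|\int_0^\infty e^{-t|A_i\cup A_j|}\,dt=J_{ij}.$$

Separation gives $|A_i\triangle A_j|\ge\sigma a_i$ for $j\neq i$. Thus some box of $A_i\triangle A_j$ has rung by time $u/a_i$ with probability at least $1-e^{-u}$. Increasing events determined by independent bits are positively correlated [16], so

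$$\Pr[\tau_i\le u]\ge(1-e^{-u})^{m-1}.$$

Hence $\tau_i$ is stochastically dominated by the maximum $Y$ of $m-1$ independent standard exponential variables. The three bounds follow from $\mathrm E[e^{-Y}]=1/m$, $\mathrm E[Y]=\sum_{j=1}^{m-1}1/j\le\ln 2m$, and $\Pr[Y>u]\le me^{-u}$. ■

### B. The Smallest Eigenvalue

*Lemma 2:* Let $1/2\le\rho<1$, and let $f:\{0,1\}^N\to\mathbb R$ be nonzero at no more than $m\geq 1$ points. Then

$$Q(f):=\sum_{x,y}f(x)f(y)\,\rho^{\mathrm{dist}(x,y)}\ \ge\ (1-\rho)^{\lg m}\sum_xf(x)^2 .$$

*Proof:* Write $\mu=1-\rho=2^{-\alpha}$. Then $\alpha\ge1$ and the claimed constant is $m^{-\alpha}$. We use induction on $N$, the case $N=0$ being trivial. Let $f_0$ and $f_1$ be the restrictions of $f$ obtained by fixing the last bit. Then

$$Q(f)=\mu\,Q(f_0)+\mu\,Q(f_1)+\rho\,Q(f_0+f_1).$$

If either restriction is zero, the claim follows directly from the induction hypothesis. Otherwise we may assume that their supports have sizes $\theta m$ and $(1-\theta)m$, where $0<\theta<1$. Let $u$ and $v$ be their Euclidean norms. The function $f_0+f_1$ has at most $m$ nonzero values and norm at least $|u-v|$. Using the induction hypothesis three times, and $\rho=\mu(2^\alpha-1)$, we get

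$$\begin{aligned}m^\alpha Q(f)&\ge\mu\theta^{-\alpha}u^2+\mu(1-\theta)^{-\alpha}v^2+\rho(u-v)^2\\&=u^2+v^2+\mu\Big[(\theta^{-\alpha}-1)u^2+((1-\theta)^{-\alpha}-1)v^2-2(2^\alpha-1)uv\Big].\end{aligned}$$

The bracket is nonnegative provided that

$$(\theta^{-\alpha}-1)\big((1-\theta)^{-\alpha}-1\big)\ge(2^\alpha-1)^2. \tag{2}$$

With $z=(1-\theta)/\theta$, the left side of (2) equals

$$\alpha^2\int_0^1(1+tz)^{\alpha-1}dt\int_0^1(1+t/z)^{\alpha-1}dt .$$

Since $(1+tz)(1+t/z)\ge(1+t)^2$ and $\alpha\ge1$, the Cauchy–Schwarz inequality bounds this below by $\big(\alpha\int_0^1(1+t)^{\alpha-1}dt\big)^2=(2^\alpha-1)^2$. ■

Equality holds in Lemma 2 for the parity function on a subcube.

*Theorem 3:* For $\sigma$-separated bags, $\lambda_{\min}(J)\ge(\sigma/4)^{\lg m}$.

*Proof:* Given $c\in\mathbb R^m$ and $t$, apply Lemma 2 to $f(x)=\sum_{i:\,x_i(t)=x}c_i$. If $T_i\le t$, then $f(x_i(t))=c_i$. Therefore

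$$K(t)\succeq\mu^{\lg m}\,\mathrm{diag}(\mathbf 1[T_i\le t]).$$

Substituting in (1) gives

$$M\succeq\mu^{\lg m}\,\mathrm{diag}\Big(\int_{T_i}^\infty a_ie^{-ta_i}dt\Big)=\mu^{\lg m}\,\mathrm{diag}(e^{-\tau_i}).$$

Taking expectations and using Lemma 1, we obtain $J\succeq(\mu^{\lg m}/m)I=(\sigma/4)^{\lg m}I$. ■

### C. The Bulk of the Spectrum

Group the indices $i$ according to the value of $x_i(t)$. As $t$ grows, groups split in two, and almost surely they all end as singletons. At each split, call the smaller part *light*, breaking ties arbitrarily. Order the indices so that at every split the light part comes last. Let $r_i$ be the number of splits at which $i$ falls in the light part.

*Lemma 4:* The following hold almost surely.

(a) $\sum_ir_i\le\frac m2\lg m$. Also, for $1/2<\beta<1$, at most $m^{H(\beta)}$ indices have $r_i>\beta\lg m$.

(b) For each $i$ there is a vector $u_i\in[0,2e^{\tau_i/2}]^m$ such that $u_i(i)=1$, $u_i(j)=0$ whenever $j$ precedes $i$, and

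$$M\succeq\mu^{r_i}e^{-\tau_i}\,u_iu_i^{\top}.$$

*Proof:* (a) Let $z\ge1$ and $\alpha=\lg(1+z)$. The function $(1-\theta)^\alpha+z\theta^\alpha$ is convex and equals 1 at $\theta=0$ and $\theta=1/2$, so it is at most 1 in between. Induction over the splits now gives

$$\sum_iz^{r_i}\le m^\alpha=(1+z)^{\lg m}.$$

The two sides agree at $z=1$, and comparing derivatives there gives the first claim. Markov's inequality with $z=\beta/(1-\beta)$ gives the second.

(b) Fix $t\ge T_i$. Each ring contributes to $K(t)$ an entrywise factor whose $(j,l)$ entry depends only on whether the bits of $j$ and $l$ agree with the bit of $i$. Listing agreement first, this factor is

$$\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}=\begin{pmatrix}1&\rho\\\rho&\rho^2\end{pmatrix}+\begin{pmatrix}0&0\\0&1-\rho^2\end{pmatrix}=\begin{pmatrix}1-\rho^2&0\\0&0\end{pmatrix}+\begin{pmatrix}\rho^2&\rho\\\rho&1\end{pmatrix}.$$

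All four summands are PSD of rank one. For the $r_i$ rings at which $i$ fell in a light part, keep only the first summand of the second decomposition. For every other ring, keep only the first summand of the first decomposition. Entrywise products of PSD matrices preserve the order $\succeq$, and $1-\rho^2\ge\mu$. Hence

$$K(t)\succeq\mu^{r_i}g_tg_t^\top$$

for a vector $g_t\in[0,1]^m$ with $g_t(i)=1$. If $j$ precedes $i$, then $i$ was in the light part at the ring that separated them, so $g_t(j)=0$.

Put $y_{b,t}=e^{ta_i/2}D_{b,t}\,g_t$. Discarding PSD terms from (1), we get

$$M\succeq\mu^{r_i}\sum_{b\in A_i}\int_{T_i}^\infty y_{b,t}\,y_{b,t}^\top\;e^{-ta_i}\,dt .$$

The weights $e^{-ta_i}dt$ on these pairs $(b,t)$ have total mass $e^{-\tau_i}$. Let $u_i$ be the weighted mean of $y_{b,t}$. Covariance matrices are PSD, so $M\succeq\mu^{r_i}e^{-\tau_i}u_iu_i^\top$. Each $y_{b,t}$ equals 1 at $i$ and 0 before $i$, so $u_i$ does too. Finally,

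$$0\le u_i(j)\le e^{\tau_i}\int_{T_i}^\infty a_ie^{-ta_i/2}\,dt=2e^{\tau_i/2}.\qquad ■$$

*Theorem 5:* For $\sigma$-separated bags, the following hold.

(a) $(\det J)^{1/m}\ge\frac12(\sigma/8)^{\frac12\lg m}$.

(b) For $1/2<\beta<1$ and $L>0$, at most $4m^{H(\beta)}+12m/L$ eigenvalues of $J$ are less than or equal to $m^{-L-5}\sigma^{\beta\lg m}$.

*Proof:* (a) By the proof of Theorem 3, $M$ is almost surely positive definite. Its determinant is the product of its Cholesky pivots, taken in the order defined above. The pivot at $i$ is the minimum of $c^\top Mc$ over vectors $c$ that equal 1 at $i$ and vanish after $i$. Such vectors satisfy $u_i^\top c=1$, so the pivot is at least $\mu^{r_i}e^{-\tau_i}$. By concavity of $\ln\det$ and Lemmas 1 and 4,

$$\ln\det J\ge\mathrm E[\ln\det M]\ge\tfrac m2\lg m\cdot\ln\mu-m\ln2m .$$

This is the claim.

(b) Call $i$ *good* if $r_i\le\beta\lg m$ and $\tau_i\le2\ln m$, and let $g$ be the number of good indices. By Lemmas 1 and 4,

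$$\mathrm E[m-g]\le m^{H(\beta)}+1\le2m^{H(\beta)}.$$

Let $U$ be the $m\times g$ matrix whose columns are the vectors $u_i$ for good $i$. Averaging the inequalities of Lemma 4(b) gives

$$M\succeq m^{-3}\mu^{\beta\lg m}\,UU^\top\succeq m^{-4}\sigma^{\beta\lg m}\,UU^\top .$$

The good rows of $U$ form a triangular matrix with unit diagonal, so $\det U^\top U\ge1$ by the Cauchy–Binet formula. The entries of $U$ are at most $2m$, so every eigenvalue of $U^\top U$ is at most $4m^4\le m^6$. It follows that at most $6m/L$ of these eigenvalues are below $m^{-L}$. Thus $M$ has at most $m-g+6m/L$ eigenvalues below $\lambda=m^{-L-4}\sigma^{\beta\lg m}$.

For symmetric $X$, let $\Phi(X)$ be the sum of the positive eigenvalues of $I-X/\lambda$. This is the maximum of $\mathrm{tr}\,[\Pi(I-X/\lambda)]$ over orthogonal projections $\Pi$, so $\Phi$ is convex. Therefore

$$\Phi(J)\le\mathrm E[\Phi(M)]\le2m^{H(\beta)}+6m/L.$$

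Each eigenvalue of $J$ that is at most $\lambda/m\le\lambda/2$ contributes at least $1/2$ to $\Phi(J)$. ■

### D. Matching Examples

*Lemma 6:* Suppose that $\{0,1\}^N$ contains $m$ strings at pairwise distance at least $\Delta$, and let $\sigma\le\Delta/(2N)$. Then there are $m$ $\sigma$-separated bags, with $s=1$, such that for each integer $1\le r\le N$, all but at most $\sum_{j<r}\binom Nj$ eigenvalues of $J$ are at most $3m(\sigma N/\Delta)^r$.

*Proof:* We first construct abstract sets. Let $W=\lfloor\Delta/\sigma\rfloor\ge2N$. For each string $x$, let $S_x$ consist of $W-N$ common elements and the $N$ pairs $(j,x_j)$. Strings at distance $h$ give Jaccard similarity $(W-h)/(W+h)$. For distinct strings this is strictly less than $1-h/W\le1-\sigma$.

In terms of the number $a=N-h$ of agreements, the similarity equals

$$\frac{2W}{W+N-a}-1=-1+\frac{2W}{W+N}\sum_{j\ge0}\Big(\frac a{W+N}\Big)^j .$$

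When one string is fixed, $a$ is an affine function of the other. Hence the constant and the terms with $j<r$ form a matrix of rank at most $\sum_{j<r}\binom Nj$. The remaining terms sum to at most $2(N/(W+N))^r\le2(\sigma N/\Delta)^r$, so they form a matrix of norm at most $2m(\sigma N/\Delta)^r$. Weyl's inequality gives the claim for the sets $S_x$, with 2 in place of 3.

To obtain bags, give each element a private block of $g$ coordinates, and replace the element by the point of $\{0,1\}^d$ that is 1 exactly on its block. Every such point lies in $2^d$ boxes, and any two lie together in $2^{d-2g}$ boxes. As $g\to\infty$, the Gram matrix of the bags therefore converges to the Jaccard matrix of the sets. A large enough $g$ gives both the separation and the stated bounds. ■

*Theorem 7:* (a) If $m$ is a power of two and $\sigma\le1/(2\lg m)$, then there are $m$ $\sigma$-separated bags with $\lambda_{\min}(J)\le3(2\sigma\lg m)^{\lg m}$.

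(b) For every $0<\beta<1/2$ there are $\gamma,\sigma_0,m_0>0$ with the following property. For all $\sigma\le\sigma_0$ and $m\ge m_0$, there are $m$ $\sigma$-separated bags for which all but at most $m^{1-\gamma}$ eigenvalues of $J$ are at most $\sigma^{\beta\lg m}$.

*Proof:* (a) Apply Lemma 6 to all strings of length $N=\lg m$, with $\Delta=1$ and $r=N$.

(b) Choose $\beta<\beta'<1/2$, and then $0<\eta<1/2$ with $H(\beta')<1-H(\eta)$. Let $N=\lceil\lg m/(1-H(\eta))\rceil$. A Hamming ball of radius $\eta N$ has at most $2^{H(\eta)N}$ points, so we can greedily pick $m$ strings at pairwise distance at least $\Delta=\eta N$.

Apply Lemma 6 with $r=\lceil\beta'N\rceil$. The number of exceptional eigenvalues is at most $2^{H(\beta')N}$, which is at most $m^{1-\gamma}$ for a suitable $\gamma$ and large $m$. For small $\sigma$, the others are at most

$$3m(\sigma/\eta)^{\beta'\lg m}\le\big(8(\sigma/\eta)^{\beta'}\big)^{\lg m}\le\sigma^{\beta\lg m}.\qquad ■$$

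By part (a), the exponent in Theorem 3 is asymptotically exact whenever $\log(1/\sigma)$ grows faster than $\log\log m$. By part (b), the constant $1/2$ in Theorem 5 cannot be lowered, even if $\sigma$ is a small constant and $m\to\infty$.

### E. Discussion

We can now bound the number of negative eigenvalues that an entrywise FPRAS can create.

*Corollary 8:* Consider entrywise $\epsilon$-approximations $\hat J$ of the Gram matrices of $m$ $\sigma$-separated bags.

(a) If $\epsilon\le(\sigma/8)^{\lg m}$, then $\hat J$ is PSD.

(b) Fix $\beta>0$, let $\epsilon=\sigma^{\beta\lg m}$, and let $m\to\infty$ and $\sigma\to0$ at any relative rate. The largest possible fraction of negative eigenvalues of $\hat J$ tends to 0 if $\beta>1/2$ and to 1 if $\beta<1/2$.

*Proof:* We have $\|\hat J-J\|\le m\epsilon$. So $\hat J$ has no more negative eigenvalues than $J$ has eigenvalues below $m\epsilon$, and (a) follows from Theorem 3.

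For $\beta>1/2$, choose $1/2<\beta'<\min(\beta,1)$. Apply Theorem 5(b) with $\beta'$ and $L=(\beta-\beta')\lg(1/\sigma)-6$. Its threshold is then exactly $m\epsilon$, and $L\to\infty$.

For $\beta<1/2$, take the bags of Theorem 7(b) for some $\beta'\in(\beta,1/2)$. Almost all their eigenvalues are below $\epsilon/2$. Each of these becomes negative in $\hat J=(1+\epsilon)J-\epsilon I$, which is obtained by multiplying the off-diagonal entries of $J$ by $1+\epsilon$. ■

These are worst-case statements over both the data and the errors. The accuracy they require is much finer than that used in [1], so they do not predict the percentages observed there.

## V. The Problem Norm$(k_{\wedge/\vee})$

We use min-wise hashing [3] in the following form. Draw independent uniform elements of the universe, and group the sets by the position of the first draw that they contain. Two sets share a group exactly when the first draw in their union lies in their intersection. Hence

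$$J=\mathrm E\Big[\sum_{\text{groups }C}\mathbf 1_C\mathbf 1_C^\top\Big]. \tag{3}$$

### A. A Hardness Result for Norm$(k_{\wedge/\vee})$

Like the #P-hardness proof in [1], our reductions encode monotone DNF formulas as bags. Given such a formula $F$ on $d$ variables, let $P_F$ have one point for each term. The point equals $s$ on the variables of the term and $s-1$ elsewhere. Let $N_F(z)$ be the number of terms satisfied by $z$, where $z$ is uniform in $\{0,1\}^d$.

*Lemma 9:* Let $s\ge d$, and let $F$ and $F'$ have at most $n$ terms. Up to an additive error of $nd/s$,

$$\frac{k_\wedge(P_F,P_{F'})}{(2s)^d}=\Pr[F\wedge F'],\qquad\frac{k_{\min}(P_F,P_{F'})}{(2s)^d}=\mathrm E[\min(N_F,N_{F'})].$$

*Proof:* Exactly $(2s)^d$ boxes contain $(s-1,\ldots,s-1)$. For each $z$, exactly $s^d$ of them have upper corner $(s-1,\ldots,s-1)+z$, and each of these contains $N_F(z)$ points of $P_F$. The number of other boxes that meet $\{s-1,s\}^d$ is $(2s+1)^d-(2s)^d\le(2s)^d\,d/s$. ■

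Below, a *switch* of probability $2^{-j}$ is a conjunction of $j$ new variables. Distinct switches are independent.

We assume the exponential time hypothesis (ETH) for randomized algorithms. It implies that there is no constant $C$ such that, for every fixed $q$, a randomized algorithm detects $q$-cliques in $v$-vertex graphs in time $O(v^C)$ [17].

*Theorem 10:* Under ETH, no randomized algorithm approximates Norm$(k_{\wedge/\vee})$ within a factor of 2 on $\sigma$-separated bags in time

$$g(m)\,\sigma^{-h(m)}\,(nd\log s)^{O(1)}$$

with $g$ arbitrary and $h(m)=o(\log m)$. This holds even if all coefficients are $\pm1$.

*Proof:* Suppose such an algorithm exists. Fix $q\ge2$, and take a graph on $v$ vertices. By padding, we may assume that $q$ and $v$ are powers of two. Choose a constant $r$ with $h(2^{qr})\le r/(q+1)$. Implicit constants below may depend on $q$ and $r$. Let $\gamma=v^{-q-1}$, and let $u$ be the largest power of $1/2$ with $u^r\le\gamma$. We use the following switches:

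- $Z$, of probability $1/2$, and $G$, of probability $\gamma$;
- $E_{a,w}$, of probability $p=1/(2qv)$, for each $a\in[q]$ and each vertex $w$;
- $U_{a,j}$, of probability $u$, for each $(a,j)\in[q]\times[r]$.

Define

$$F_0=Z\vee\bigvee\big(G\wedge E_{a,w}\wedge E_{a',w'}\big),\qquad F_{a,j}=U_{a,j}\vee\bigvee_w\big(G\wedge E_{a,w}\big).$$

The first disjunction ranges over $a\ne a'$ and over vertices $w,w'$ that are equal or nonadjacent. For each $I\subseteq[q]\times[r]$, take the formula $F_0\vee\bigvee_{i\in I}F_i$ with coefficient $c_I=(-1)^{|I|}$. Thus $m=2^{qr}$, $n=O(v^2)$, and $d=O(v\log v)$.

Let $J'$ be the Jaccard matrix of the sets of satisfying assignments. Every formula has probability at least $1/2$. By Lemma 9, some $s$ with $\log s=O(\log v)$ makes all entries of $J-J'$ of size $o(\gamma^2)$.

If $i\in I\triangle I'$, then the formulas for $I$ and $I'$ differ whenever $U_i$ holds and $Z$, $G$, and all other switches $U_{i'}$ fail. For large $v$ this has probability at least $u/3$. So the bags are $\sigma$-separated with $\sigma=u/4$.

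We next evaluate $c^\top J'c$ using (3). Let $R$ be the number of draws before the first one that satisfies $F_0$. For $t\le R$, let $Y_t$ be the set of $i\in[q]\times[r]$ such that none of the first $t$ draws satisfies $F_i$. The indices $I$ still ungrouped after $t$ draws are the subsets of $Y_t$, and their coefficients sum to $\mathbf 1[Y_t=\emptyset]$. So if $Y_R\ne\emptyset$, every group has sum 0. Otherwise one group has sum $-1$, the last group has sum 1, and the rest have sum 0. Therefore

$$c^\top J'c=2\Pr[Y_R=\emptyset].$$

Suppose the graph has a clique $w_1,\ldots,w_q$. With probability at least $\gamma p^q/4=\Omega(v\gamma^2)$, the first draw fails $Z$, satisfies $G$, and among the switches $E_{a,w}$ satisfies exactly the $E_{a,w_a}$. Then $Y_R=\emptyset$.

Suppose instead that there is no $q$-clique. Then any draw that satisfies $G$ and fails $F_0$ has some $a$ for which no $E_{a,w}$ holds. So $Y_R=\emptyset$ requires one of three things among the first $R$ draws:

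1. $G$ holds at least twice.
2. $G$ holds once, and for some $a$ each of the $r$ switches $U_{a,j}$ holds at least once.
3. Each of the $qr$ switches $U_{a,j}$ holds at least once.

Let $R'\ge R$ be the number of draws before $Z$ first holds. It is geometric and independent of the other switches. Hence

$$\Pr[Y_R=\emptyset]\le\mathrm E\big[(R'\gamma)^2+qR'\gamma(R'u)^r+(R'u)^{qr}\big]=O(\gamma^2).$$

The two cases differ by a factor of $\Omega(v)$, so the algorithm distinguishes them. Since $1/\sigma=O(v^{(q+1)/r})$, we have $\sigma^{-h(m)}=O(v)$. The total time is $O(v^C)$ with $C$ independent of $q$, contradicting ETH. ■

### B. A Spectral Approximation Scheme

The algorithm in Table I averages independent copies of the random matrix in (3). Unlike a matrix of separately estimated entries, its output is always PSD.

**TABLE I**

**SPECTRAL APPROXIMATION OF THE GRAM MATRIX OF $k_{\wedge/\vee}$.**

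```
1: Input: a sample size S and bags P_1, ..., P_m
2: Ĵ ← 0
3: for round = 1 to S do
4:    I ← {1, ..., m}
5:    while I is nonempty do
6:       draw b uniformly from the union of B(P_i) over i ∈ I
7:       C ← {i ∈ I : b ∈ B(P_i)}
8:       add 1/S to Ĵ_ij for all i, j ∈ C
9:       I ← I \ C
10:   end while
11: end for
```

*Theorem 11:* Let the bags be $\sigma$-separated, let $0<\epsilon,\delta<1$, and let $S=\lceil3(8/\sigma)^{\lg m}\ln(2m/\delta)/\epsilon^2\rceil$. With probability at least $1-\delta$, the output $\hat J$ is a spectral $\epsilon$-approximation of $J$. The expected running time is

$$O\big((64/\sigma)^{\lg m}\,n^2d\,\ln(m/\delta)/\epsilon^2\big).$$

*Proof:* In the process defining (3), the next draw that lies in an ungrouped set is uniform on the union of the ungrouped sets. So each round adds $X/S$ to $\hat J$, where $X$ is PSD, $\mathrm E[X]=J$, and $\|X\|\le m$.

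We use the matrix Chernoff bound [19]. It states that if independent PSD $m\times m$ matrices have norm at most $R$ and expectations summing to $I$, then their sum has an eigenvalue outside $[1-\epsilon,1+\epsilon]$ with probability at most $2me^{-\epsilon^2/(3R)}$. Apply it to the matrices $J^{-1/2}XJ^{-1/2}/S$. By Theorem 3 we may take $R=(8/\sigma)^{\lg m}/S$, which gives failure probability at most $\delta$.

Line 6 uses the sampling method of Karp et al. [18]. List the at most $mn$ points of the remaining bags. Choose a point $p$ with probability proportional to $|B(p)|=\prod_j(p_j+1)(s-p_j+1)$, and then choose a uniform box containing $p$. Accept if $p$ is the first listed point in that box, and otherwise try again. An accepted box is uniform on the union. A trial costs $O(mnd)$ and succeeds with probability at least $1/(mn)$. Each round draws at most $m$ boxes, so its expected cost is $O(m^3n^2d)$. ■

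### C. Discussion

For every fixed $\sigma$, Theorem 11 gives an FPRAS for Norm$(k_{\wedge/\vee})$. Theorem 10 shows that its exponent of $1/\sigma$ has the right order.

The same output also determines SVM margins. For a labeling that uses both classes, the hard margin is the minimum of $\frac12\sqrt{c^\top Jc}$, where $c$ is a probability vector on the positive bags minus a probability vector on the negative bags. A spectral $\epsilon$-approximation therefore gives the margins of all labelings within a factor of $1\pm\epsilon$. Since $\|c\|^2\ge4/m$, Theorem 3 also shows that every labeling is separable with margin at least $(\sigma/8)^{\frac12\lg m}$.

## VI. The Unnormalized Kernels

Separation gives no protection to $k_\wedge$ or $k_{\min}$. Let $p$ and $q$ be opposite corners of $\{0,1\}^d$. The bags $\{p\}$, $\{q\}$, and $\{p,q\}$ are $1/3$-separated, and only one box contains both points. Under either kernel, the quadratic form at $(1,1,-1)$ is at most 2, while each diagonal entry is at least $2^d$. The near-additivity behind this example also leads to hardness.

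*Theorem 12:* Unless NP = RP, neither Norm$(k_\wedge)$ nor Norm$(k_{\min})$ has an FPRAS on $1/3$-separated bags. For $k_\wedge$, this holds even with $m=6$.

*Proof:* Unless NP = RP, there is no FPRAS for counting the independent sets of a graph [20]. Take a graph with $v$ vertices and $e\ge1$ edges. Let $F$ have one variable for each vertex and one term for each edge. Then $\iota=\Pr[\neg F]\ge2^{-v}$ is the number of independent sets divided by $2^v$.

By Lemma 9, polynomially many bits in $s$ make the passage from formulas to bags accurate to any prescribed $2^{-\mathrm{poly}(v)}$. We may therefore work with the feature maps

$$\phi_\wedge(F)(z)=\mathbf 1[N_F(z)\ge1],\qquad\phi_{\min}(F)(z)=\frac{1-y^{N_F(z)}}{1-y}.$$

The second is a polynomial in $y$, which we identify with its coefficient vector. Inner products are averaged over $z$.

We first ignore separation. For $k_\wedge$, the vector $\phi_\wedge(\mathrm{true})-\phi_\wedge(F)$ has squared norm $\iota$. For $k_{\min}$, expand

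$$\prod_{t=1}^e(w-y^t)=\sum_{a,j}c_{a,j}\,w^ay^j .$$

There are $O(e^3)$ coefficients. They sum to zero and have absolute value at most $2^e$. Let $F_{a,j}$ consist of $a$ copies of each term of $F$ and $j+1$ copies of the empty term. Then

$$\sum_{a,j}c_{a,j}\,\phi_{\min}(F_{a,j})(z)=\frac{-y}{1-y}\prod_{t=1}^e\big(y^{N_F(z)}-y^t\big).$$

This is zero when $N_F(z)\ge1$, and equals $-y\prod_{t=2}^e(1-y^t)$ when $N_F(z)=0$. For either kernel we thus have formulas $F_i$ and coefficients $c_i$ such that $\|\sum_ic_i\phi(F_i)\|^2=\kappa\iota$, where $\kappa\ge1$ is computable in polynomial time.

To obtain separation, introduce switches $G$, $U_i$, and $V_i$, all of probability $u$. Replace each $F_i$ by the three formulas

$$(G\wedge F_i)\vee U_i\vee V_i,\qquad U_i,\qquad V_i,$$

with coefficients $c_i$, $-c_i$, and $-c_i$. Any two of the new formulas have Jaccard similarity at most $1/2+O(u)$.

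If at most one switch holds, the new linear combination equals the old one when $G$ holds and is zero otherwise. Two or more switches hold with probability at most $u^2\,\mathrm{poly}(v)$. So the new squared norm is

$$u\kappa\iota\pm u^2\,2^{\mathrm{poly}(v)}.$$

For a small enough $u=2^{-\mathrm{poly}(v)}$, the bags are $1/3$-separated and an FPRAS for this norm gives an FPRAS for $\iota$. ■

## VII. Conclusions

Among the three measures of Tao et al., only $k_{\wedge/\vee}$ turns pairwise separation of the bags into a dimension-free bound on the conditioning of the Gram matrix. In the worst case its smallest eigenvalue is $\sigma^{\Theta(\log m)}$, and the bulk of its spectrum lies at $\sigma^{(1/2+o(1))\lg m}$. As a result, its Gram matrix can be approximated spectrally in polynomial time for any fixed separation. This is impossible for $k_\wedge$ and $k_{\min}$ unless NP = RP.

We leave one constant undetermined. The worst-case smallest eigenvalue is $\sigma^{(1+o(1))\lg m}$ when $m$ is a power of two and $\log(1/\sigma)$ grows faster than $\log\log m$. If instead $m\to\infty$ first and then $\sigma\to0$, our results place the coefficient of $\lg m$ only between $1/2$ and 1. We conjecture that it is $1/2$.
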